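# A fourth moment theorem for the spherical harmonic coefficients of isotropic random fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the coefficients $a_{\ell m}$ of an arbitrary isotropic random field with finite variance, observed on the whole sphere, as $\ell\to\infty$. We prove that if their kurtosis, averaged over $m$, tends to the Gaussian value, then the empirical law of any fixed number of consecutive coefficients converges to that of independent complex Gaussian variables. This convergence is equivalent to asymptotic Gaussianity of the one-dimensional marginal at a uniformly chosen $m$. It is also equivalent to consistency of the power spectrum estimator on randomly placed bands of consecutive $m$, however slowly their length grows. For several such multipoles with spacings $o(\ell)$, every joint limit is a mixture of Gaussian laws. It follows that, under isotropy, the univariate empirical process statistic of Hansen, Marinucci, Natoli and Vittorio can grow at its maximal rate only if the average kurtosis fails to tend to the Gaussian value. The results are qualitative: we obtain no rate of convergence.

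## I. Introduction

Whether the cosmic microwave background is Gaussian has to be decided from a single sky, and rotational invariance is the one assumption common to nearly all competing models. It is therefore natural to ask what isotropy alone imposes on the data.

Let $T$ be a real random field on the sphere, with finite variance and rotation invariant law. Write
$$T=\sum_{\ell}\sum_{m=-\ell}^{\ell}a_{\ell m}Y_{\ell m},\qquad C_\ell=\mathbb E|a_{\ell m}|^2,\qquad \widehat C_\ell=\frac1{2\ell+1}\sum_m|a_{\ell m}|^2 .$$
Hansen, Marinucci, Natoli and Vittorio [1] proposed to test Gaussianity through the empirical distribution of the variables $|a_{\ell m}|^2/\widehat C_\ell$. The null theory is in [2], and extensions are in [3]. They conjectured that a test based on whole distributions would in some circumstances be more powerful than the bispectrum and trispectrum. They also suggested that non-Gaussianity absent from the marginals might survive as dependence between coefficients.

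Isotropy is known to restrict that dependence. Independent coefficients must be Gaussian [4], and exchangeable ones are characterized in [5]. At high frequency, Marinucci and Peccati [6] conjectured that consistency of $\widehat C_\ell$ is equivalent to asymptotic Gaussianity of $a_{\ell0}$, for Hermite transforms of Gaussian fields and probably more generally. They proved this for a class of quadratic models, using the fourth moment theorem on Wiener chaos [7].

We show that, for the coefficients at a typical $m$, isotropy can replace the Wiener chaos. The field may even consist of fixed spherical harmonics in a uniformly random frame, so that its only randomness is three Euler angles.

The proof has two parts. A singular integral identity shows that Gaussian kurtosis forces local weak limits of the coefficients, in the spirit of [8], to have white covariance on each ergodic component. Small rotations then give these limits a spectrum on a helix, and we prove that this forces Gaussianity. The model for the second part is the theorem of Foiaş and Strătilă [9], extended by Parreau [10]. Those results require an algebraically independent spectrum, which a helix is not. The shape of the curve matters, since quadratic Weyl sums have non-Gaussian limits [11].

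Section II states the main theorem and treats the univariate test. Section III completes the proof and treats several multipoles. Section IV discusses the scope of the results. The two technical arguments are in the Appendices.

## II. The univariate empirical process

Let $D_\ell$ denote either $C_\ell$ or $\widehat C_\ell$, assumed almost surely positive. Let $\ell=\ell_n\to\infty$. To allow averages over multipoles, $\ell$ may be random, provided it is independent of $T$ and tends to infinity in probability. Given $\ell$, choose $m$ uniformly in $\{-\ell,\dots,\ell\}$, independently of $T$, and put
$$X_k=a_{\ell,m+k}/\sqrt{D_\ell},\qquad k\in\mathbb Z,$$
with indices modulo $2\ell+1$. This sequence is stationary and $\mathbb E|X_k|^2=1$.

**Theorem 1.** *The following are equivalent as $n\to\infty$.*

*(a) $|X_0|^2$ converges in law to the exponential distribution of mean one.*

*(b) The variables $|X_0|^2$ are uniformly integrable, and each of their limit laws has second moment at most $2$.*

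*(c) For every sequence $K_n\to\infty$, we have $K_n^{-1}\sum_{0\le k<K_n}|X_k|^2\to1$ in probability.*

*(d) For every $k$ and every bounded continuous $\varphi$ on $\mathbb C^k$,*
$$\frac1{2\ell+1}\sum_{m=-\ell}^{\ell}\varphi\Big(\frac{a_{\ell,m+1}}{\sqrt{D_\ell}},\dots,\frac{a_{\ell,m+k}}{\sqrt{D_\ell}}\Big)\longrightarrow\mathbb E\varphi(N_1,\dots,N_k)$$
*in probability, where the $N_i$ are independent standard complex Gaussian variables.*

*In particular, all four hold if $\limsup\mathbb E|X_0|^4\le2$.*

Isotropy cannot be dropped: independent, identically distributed non-Gaussian coefficients satisfy (c) but not (d). Nor can (c) be replaced by consistency of $\widehat C_\ell$. A randomly rotated multiple of $\operatorname{Re}Y_{\ell\ell}$ has $\widehat C_\ell=C_\ell$, but its energy sits on about $\sqrt\ell$ values of $m$, so $X_0\to0$.

The laws of $(X_k)$ are tight. We call a subsequential limit a *local limit* and keep the letters $X_k$ for it. Let $\mathcal I$ be its shift invariant $\sigma$-field, and put
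$$\sigma_k=\mathbb E[X_k\overline{X_0}\mid\mathcal I].$$
These are the Fourier coefficients of the spectral measure of the ergodic component. Write also $\hat c=\widehat C_\ell/D_\ell$.

The following lemma is proved in Appendix A. In it, $D_\ell$ may be any rotation invariant normalization.

**Lemma A1.** *Suppose that $\hat c$ is bounded and $|X_0|^2$ is uniformly integrable. Let $K_n\ge1$ with $K_n/\ell\to0$ in probability. Suppose that for each $k\ge0$ the variables*
$$U_k=K_n^{-1}\sum_{0\le i<K_n}X_{i+k}\overline{X_i}$$
*converge in law to a square integrable limit, again denoted $U_k$. Along a subsequence there are numbers $\epsilon_j\ge0$, with $\epsilon_0=\lim\mathbb E\hat c^{\,2}$, such that*
$$\mathbb E|U_k|^2-\sum_{j\ge k}\epsilon_j\tag{1}$$
*is nonnegative and depends only on the parity of $k$.*

**Proof of Theorem 1, first part.** Clearly (d) implies (a). Also (a) implies (b), because the means converge as well as the laws.

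Assume (b), and take a local limit jointly with $\hat c$. Suppose first that $\hat c$ is bounded. Lemma A1 with $K_n=1$ gives
$$\lim_{k\to\infty}\mathbb E|X_{2k}|^2|X_0|^2=\mathbb E|X_0|^4-\sum_j\epsilon_j .$$
By the ergodic theorem for the square of the shift, and Jensen's inequality, the left side is at least $\mathbb E\sigma_0^2$. Hence
$$\mathbb E|X_0|^4\ \ge\ \mathbb E\hat c^{\,2}+\mathbb E\sigma_0^2 .\tag{2}$$
For general $\hat c$, multiply the $X_k$ by $\min(1,M/\hat c)^{1/2}$ and let $M\to\infty$. Uniform integrability gives $\mathbb E\hat c=\mathbb E\sigma_0=1$, so (b) and (2) force $\sigma_0=1$.

Thus $\limsup_n\mathbb E|K^{-1}\sum_{k<K}|X_k|^2-1|$ tends to zero as $K\to\infty$. Cutting a longer average into blocks of length $K$ proves (c).

Now assume (c). The averages have mean one, so they converge in $L^1$. Consequently, given $\epsilon>0$, there is a fixed $K$ for which the average $A_K$ of $K$ terms satisfies $\limsup_n\mathbb E|A_K-1|\le\epsilon$. Since
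$$\mathbb E[|X_0|^2;\,|X_0|^2>2K]\le\mathbb E[A_K;\,A_K>2]\le2\,\mathbb E|A_K-1|,$$
the variables $|X_0|^2$ are uniformly integrable. Taking $K_n\gg\ell$ shows that $\hat c\to1$, so we may truncate $\hat c$ at $2$.

Fix a local limit, and let $K_n$ grow so slowly that each $U_k$ converges in law to $\sigma_k$. Then $|\sigma_k|\le\sigma_0=1$. Formula (1) at $k=0$ shows that $\epsilon_j=0$ for $j\ge1$. Therefore $\sigma_k=0$ for even $k>0$, and $\mathbb E|\sigma_k|^2$ is constant over odd $k$.

The vanishing of the even coefficients bounds the spectral measure by twice normalized Lebesgue measure. Hence $\sigma_k\to0$, and the odd coefficients vanish too. We have shown that (c) implies
$$\sigma_k=\delta_{k0}\quad\text{almost surely, in every local limit.}\tag{3}$$
The step from (3) to (d) is in Section III. $\square$

We now recall the test of [1], with $D_\ell=\widehat C_\ell$. Let $\widehat F_\ell(\alpha)$ be the fraction of $m\in\{0,\dots,\ell\}$ for which $1-\exp(-|a_{\ell m}|^2/\widehat C_\ell)\le\alpha$. The separate treatment of $m=0$ in [1] is immaterial here. The statistic is
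$$S_L=\sup_{0\le\alpha,r\le1}\Big|L^{-1/2}\sum_{\ell\le Lr}\sqrt{\ell+1}\,\big(\widehat F_\ell(\alpha)-\alpha\big)-2\sqrt r\,b(\alpha)\Big|,$$
where $b$ is a bounded bias correction. Always $S_L=O(L)$, and $S_L$ is tight for a Gaussian field [2].

**Corollary 1.** *Give $\ell\in\{1,\dots,L\}$ probability proportional to $\sqrt{\ell+1}$. Then $S_L/L\to0$ in probability if and only if the conditions of Theorem 1 hold. This is the case whenever $\limsup\mathbb E|X_0|^4\le2$.*

**Proof.** If $S_L/L\to0$, take $r=1$ and take expectations. Since $|a_{\ell,-m}|=|a_{\ell m}|$, this gives (a). Conversely, (d) gives $\mathbb E\sup_\alpha|\widehat F_\ell(\alpha)-\alpha|\to0$. Up to a constant factor and a term $o(1)$, this quantity bounds $\mathbb ES_L/L$. $\square$

## III. The multivariate empirical process

Write a local limit as $X_k=\int_{-\pi}^{\pi}e^{ikt}Z(dt)$. Its law is invariant under the shift, which multiplies $Z$ by $e^{it}$. Isotropy gives further symmetries.

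A rotation about the pole through the angle $\theta/m$ multiplies every $X_k$, in the limit, by the same phase $e^{\pm i\theta}$. Next put $\alpha_m=\sqrt{(\ell-m)(\ell+m+1)}$. Rotations about equatorial axes, through angles of order $1/\alpha_m$, have generators
$$X_k\mapsto\big(w\,\alpha_{m+k}X_{k+1}-\overline w\,\alpha_{m+k-1}X_{k-1}\big)/\alpha_m,\qquad w\in\mathbb C .$$
When $|m|\le(1-\epsilon)\ell$, the ratios $\alpha_{m+k}/\alpha_m$ are bounded, and they tend to one for fixed $k$. So the exponential series converges termwise, with factorially decaying entries. In the limit it multiplies $Z$ by $\exp(we^{it}-\overline we^{-it})$.

These rotations depend on $m$ but not on $T$, so they preserve the law. Thus the law of $Z$ is invariant under
$$Z\mapsto e^{i(jt+c+a\cos t+b\sin t)}Z,\qquad j\in\mathbb Z,\quad a,b,c\in\mathbb R.\tag{4}$$

Let $G$ be the real vector space spanned by the functions $1,t,\cos t,\sin t$ on $(-\pi,\pi)$. A *system* is a standard probability space with a measure preserving action $(T_x)_{x\in G}$. A *wave* is a square integrable function whose spectral measure is carried by the characters $x\mapsto e^{ix(t)}$ and is absolutely continuous in $t$.

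**Theorem 2.** *In an ergodic system the waves are jointly complex Gaussian.*

The proof is in Appendix B.

**Proposition 1.** *Let $(X_k)$ be a stationary square integrable sequence with values in $\mathbb C^q$, whose law is invariant under (4). Suppose that almost every ergodic component has absolutely continuous spectral measure. Then almost every ergodic component is a centered complex Gaussian sequence.*

**Proof.** Let $u$ be uniform on $[0,1]$ and independent of $Z$. The field $x\mapsto\int e^{ix(t)}e^{iut}Z(dt)$ is stationary on $G$. The spectral measures of its ergodic components are conditional expectations of absolutely continuous measures, so they are absolutely continuous.

By Theorem 2 these components are Gaussian. Having continuous spectrum, they are ergodic for the shift alone. Uniqueness of the ergodic decomposition now shows that, for almost every fixed $u$, the law of $e^{iut}Z$ is a mixture of such Gaussian laws. Each of these laws is invariant under multiplication by $e^{-iut}$, and the claim follows. $\square$

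**Proof of Theorem 1, second part.** By (3) and Proposition 1, every local limit is an independent standard Gaussian sequence. For each $K$, the empirical average in (d) is the conditional expectation, given $(T,\ell)$, of
$$K^{-1}\sum_{i<K}\varphi(X_{i+1},\dots,X_{i+k}).$$
Let $n\to\infty$, then $K\to\infty$, and use the law of large numbers. $\square$

The multivariate test of [1] compares different multipoles. For it we have the following.

**Theorem 3.** *Let $\ell\to\infty$ be deterministic. For $i=1,\dots,q$, let $\ell_i=\ell+o(\ell)$ and $m_i=m+o(\ell)$, with deterministic offsets. Suppose that each $\ell_i$ satisfies the conditions of Theorem 1. Then every limit law of the array*
$$X_k^{(i)}=a_{\ell_i,m_i+k}/\sqrt{D_{\ell_i}}$$
*is a mixture of centered stationary complex Gaussian laws. Its entries are independent if and only if, under this law, $\mathbb E|X_k^{(i)}|^2|X_0^{(j)}|^2=1$ for all $k$ and all $i\ne j$.*

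**Proof.** The rotations above act on all rows, in the limit, by the same multipliers. Each row is an independent Gaussian sequence, so Proposition 1 applies. By Wick's formula, the displayed moment is one plus the mean square of the conditional covariance of $X_k^{(i)}$ and $X_0^{(j)}$. $\square$

## IV. Comments and conclusions

The average kurtosis $\mathbb E|X_0|^4$ is a single linear functional of the four-point function. Theorem 1 shows that, once it tends to $2$, the empirical laws of consecutive coefficients have no leading-order deviation left to detect. Theorem 3 shows that the remaining dependence between such multipoles, at spacings $o(\ell)$, is again detected by fourth moments.

To this extent the advantage over the trispectrum conjectured in [1] does not exist for isotropic fields. The principle proposed in [6], that ergodicity and Gaussianity coincide at high frequency, holds for all isotropic fields in the form (c)$\Leftrightarrow$(d).

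Several questions remain outside these results.

- The proof is by compactness and gives no rate. The statistic $S_L$ could be large, although $o(L)$, so power against local alternatives is not addressed.
- We treat a typical $m$, and not the single coefficient $a_{\ell0}$ considered in [6].
- We do not treat spacings proportional to $\ell$, which are used in the simulations of [1].
- We do not treat sky cuts or anisotropic noise.

The Appendices adapt several known ideas. The truncation in Appendix A follows the use of singular integrals for Young measures [12]. Lemma B1 is a stationary form of the $L^4$ argument of Zygmund [13], Fefferman and Córdoba. Lemma B5 combines velocity averaging [14] with Ratner's method of polynomial divergence [15]. The final comparison of volumes is suggested by the entropy argument of Margulis and Tomanov [16].

## References

[1] F. K. Hansen, D. Marinucci, P. Natoli and N. Vittorio, arXiv:astro-ph/0206501.

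[2] D. Marinucci and M. Piccioni, Ann. Statist. **32**, 1261 (2004).

[3] F. K. Hansen, D. Marinucci and N. Vittorio, arXiv:astro-ph/0302202.

[4] P. Baldi and D. Marinucci, arXiv:math/0606709.

[5] P. Baldi, D. Marinucci and S. Trapani, arXiv:2310.19611.

[6] D. Marinucci and G. Peccati, arXiv:0911.2502.

[7] D. Nualart and G. Peccati, Ann. Probab. **33**, 177 (2005).

[8] M. Ingremeau, Tunisian J. Math. **3**, 481 (2021).

[9] C. Foiaş and Ş. Strătilă, C. R. Acad. Sci. Paris A **267**, 166 (1968).

[10] F. Parreau, arXiv:2312.07968.

[11] J. Marklof, Duke Math. J. **97**, 127 (1999).

[12] J. Kristensen, Math. Ann. **313**, 653 (1999).

[13] A. Zygmund, Studia Math. **50**, 189 (1974).

[14] F. Golse, P.-L. Lions, B. Perthame and R. Sentis, J. Funct. Anal. **76**, 110 (1988).

[15] M. Ratner, Ann. of Math. **118**, 277 (1983).

[16] G. A. Margulis and G. M. Tomanov, Invent. Math. **116**, 347 (1994).

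[17] D. A. Varshalovich, A. N. Moskalev and V. K. Khersonskii, *Quantum Theory of Angular Momentum* (World Scientific, 1988).

[18] E. M. Stein, *Harmonic Analysis* (Princeton University Press, 1993).

[19] T. Tao, *Hilbert's Fifth Problem and Related Topics* (American Mathematical Society, 2014).

## Appendix A: Proof of Lemma A1

Let $a_p(g)$ be the normalized coefficients in the frame $g\in SO(3)$. Set $a_p=0$ for $|p|>\ell$, and $\alpha_p=0$ outside $-\ell\le p<\ell$. This changes the variables only on events of vanishing probability. By isotropy we may take $g$ uniform, and $\int|a_p|^2dg=\hat c$ for $|p|\le\ell$.

**Low frequencies.** Let $\Pi_j$ be the Peter–Weyl projection of degree $j$. The Clebsch–Gordan expansion gives
$$\Pi_j(a_{m+k}\overline{a_m})=(-1)^{\ell-m}\,C^{jk}_{\ell,m+k;\,\ell,-m}\;\Xi_{jk}(g).$$
Here $\int|\Xi_{jk}|^2dg$ is independent of $k$ for $|k|\le j$, and the projection vanishes for $j<|k|$. It is bounded by $C_j\hat c$, with $C_j$ polynomial in $j$.

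The squared coefficients sum to one over $m$. For fixed $j,k$, the signed coefficients times $\sqrt{2\ell+1}$ converge, locally uniformly in $m/\ell\in(-1,1)$, to a multiple of $d^j_{k0}(\arccos(m/\ell))$; see [17]. Averaging over $K_n=o(\ell)$ values of $m$ therefore has no effect on them.

Along a subsequence, $\mathbb E|\Pi_jU_k|^2\to\epsilon_j\mathbf 1_{j\ge k}$, with $\epsilon_0=\lim\mathbb E\hat c^{\,2}$. Take the limit in law jointly with all these bounded projections. By uniform integrability, orthogonality passes to the limit. So (1) is the squared norm of
$$U_k^\perp=U_k-\sum_j\Pi_jU_k .$$
If $S_r=\sum_je^{-rj(j+1)}\Pi_j$, then $U_k^\perp$ is the $L^2$ limit of $(1-S_r)U_k$ as $r\to0$.

**High frequencies.** The raising and lowering vector fields satisfy $\eth_+a_p=\alpha_pa_{p+1}$, $\eth_-a_{p+1}=-\alpha_pa_p$ and $\overline{\eth_+F}=\eth_-\overline F$. Hence
$$\eth_+(a_p\overline{a_q})-\eth_-(a_{p+1}\overline{a_{q-1}})=(\alpha_p-\alpha_{q-1})(a_{p+1}\overline{a_q}+a_p\overline{a_{q-1}}).$$
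The total variation of $(\alpha_p)$ is $O(\ell)$. With $U=U_k$, and $U'$ equal to $U_{k+2}$ shifted by one index, we get
$$\eth_+U-\eth_-U'=\mathcal E,\qquad\mathbb E\!\int|\mathcal E|\,dg\le C_k .$$

The functions $U,U'$ are sections of line bundles on the sphere, on which $\eth_\pm$ are elliptic. On degree $j$ and spin weight $k$, the operator $\eth_+$ is $\sqrt{(j-k)(j+k+1)}$ times an isometry. Solving the equation gives
$$U'=\mathcal BU+\mathcal G_1U+\mathcal G_2U'+\mathcal G_3\mathcal E .$$
Here $\mathcal B$ is a partial isometry and a classical pseudodifferential operator of order $0$. The $\mathcal G_i$ have order $-1$, and all four operators commute with $S_r$.

We use two standard facts [18]. Operators of order $0$ have weak type $(1,1)$. Operators of negative order have integrable kernels and are compact on $L^1$. By the second fact,
$$(1-S_r)U'=\mathcal B(1-S_r)U+\text{error},$$
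where the error tends to zero in $L^1$ as $r\to0$, uniformly in $n$.

Truncate $(1-S_r)U$ at height $M$. On the truncated part, $\mathcal B$ does not increase the $L^2$ norm. The remainder is uniformly small in $L^1$ for large $M$, so its image is small in probability.

Estimate the $L^2$ norm of $\min(|(1-S_r)U'|,M')$ in this way. Then let $n\to\infty$, $M\to\infty$, $r\to0$ and $M'\to\infty$, in that order. We obtain $\|U_{k+2}^\perp\|_2\le\|U_k^\perp\|_2$. Solving for $U$ instead gives the reverse inequality. $\square$

## Appendix B: Proof of Theorem 2

By approximation, it suffices to consider waves with spectrum in a fixed compact interval $I\subset(-\pi,\pi)$. Write $\rho_Y$ for the spectral density of $Y$, and $\|\cdot\|$ for the $L^2$ norm. Bounded functions of $t$ act on waves by the spectral theorem.

For almost every $\omega$, the function $x\mapsto Y(T_x\omega)$ is tempered, and its Fourier transform is supported in the spectrum of $Y$. Unless another group is named, ergodicity refers to $G$.

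We suppose that a non-Gaussian wave exists, and pass to an extremal one. We then count its patterns on large cubes in two incompatible ways.

### 1. Fourth moments

**Lemma B1.** *In an ergodic system every wave is in $L^4$, and*
$$\mathbb E[Y_1\overline{Y_2}\,\overline{Y_3}Y_4]=\langle Y_1,Y_2\rangle\langle Y_4,Y_3\rangle+\langle Y_1,Y_3\rangle\langle Y_4,Y_2\rangle .$$

**Proof.** The chord of the helix between $t$ and $t'$ has components $t-t'$ and $2i\sin\frac{t-t'}2\,e^{i(t+t')/2}$. Since $\sin u/u$ is positive and strictly decreasing on $[0,\pi)$, the direction of a chord determines $\{t,t'\}$. This includes tangents.

Let $Y,Y'$ have spectra in disjoint compact intervals. Put $f(x)=|Y(T_x\omega)|^2$, and define $f'$ likewise. Their frequencies satisfy $|\zeta|+|\zeta'|\le C|\zeta+\zeta'|$.

Take a Schwartz probability density $\varphi$ with compact Fourier support. The integral $\int\varphi(y)f(Ry)f'(Ry)\,dy$ is then unchanged if both rescaled functions are convolved with a fixed Schwartz function whose Fourier transform equals one on a large ball. Letting $R\to\infty$, the ergodic theorem gives
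$$\mathbb E|Y|^2|Y'|^2=\|Y\|^2\|Y'\|^2 .$$

By polarization, $Y\otimes\overline{Y'}\mapsto Y\overline{Y'}$ is an isometry over each rectangle in $I\times I$ away from the diagonal. Disjoint rectangles have orthogonal images, because their chords are distinct. The diagonal is null, so we obtain an isometry $\beta$ from the whole tensor product into the centered functions in $L^2$.

Now split arbitrary waves $Y,Y'$ over short intervals. All nonadjacent terms cancel in $Y\overline{Y'}-\beta(Y\otimes\overline{Y'})$. This integrable function thus has spectrum in every neighbourhood of zero. It is invariant, hence equal to $\langle Y,Y'\rangle$. $\square$

In particular, the average of $Y\overline{Y'}$ over the segment $\{yt:|y|\le R\}\subset G$ has variance
$$\iint\Big(\frac{\sin R(t-t')}{R(t-t')}\Big)^2\rho_Y(t)\rho_{Y'}(t')\,dt\,dt'.\tag{B1}$$
For bounded densities this is $O(1/R)$.

### 2. An extremal wave

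Since $1\in G$, joint laws of waves are invariant under a common phase. If Theorem 2 fails, there are therefore a sign and a constant $M$ for which
$$\Psi(Y)=\pm\big(\mathbb E\cos\operatorname{Re}Y-e^{-\|Y\|^2/4}\big)$$
has positive supremum $\Psi_*$ over waves in ergodic systems with $\rho_Y\le M$.

The supremum is attained. Along a maximizing sequence, the fields $x\mapsto Y\circ T_x$ and their derivatives are bounded in $L^4$. A subsequence therefore converges in law, together with its covariances. The bound (B1) passes to the limit. Thus almost every ergodic component of the limit has the same spectral density, bounded by $M$. Almost every component is then a maximizer.

Fix a maximizer $W$. A *copy* is a wave that generates a field with the same law.

**Lemma B2.** *There are $\eta_0,c_0>0$ and $N$ with the following property. For every copy $W_1$ in an ergodic system, there is a real orthogonal projection $\Pi$ of rank at most $N$ such that*
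$$\|\Pi(W'-W'')\|\ge c_0\|W'-W''\|$$
*for all copies $W',W''$ within distance $\eta_0$ of $W_1$.*

**Proof.** Put $Y=W'-W''$ and $W_0=(W'+W'')/2$. The midpoint has density at most $M$, so $\Psi(W')+\Psi(W'')-2\Psi(W_0)\ge0$. Taylor's formula and Lemma B1 turn this into
$$\mp\tfrac14\operatorname{Cov}\big(\cos\operatorname{Re}W_0,(\operatorname{Re}Y)^2\big)-\tfrac18\Psi(W_0)\|Y\|^2+O(\|Y\|^4)\ge0 .$$
Replacing $W_0$ by $W_1$ costs $O(\eta_0)\|Y\|^2$. For small $\eta_0$, the quadratic form
$$\mathcal Q(Y)=\operatorname{Cov}\big(\cos\operatorname{Re}W_1,(\operatorname{Re}Y)^2\big)$$
therefore satisfies $|\mathcal Q(Y)|\ge\Psi_*\|Y\|^2/4$ at our $Y$.

Let $(Y_i)$ be a real orthonormal basis of the waves. By Lemma B1, the centered products $\operatorname{Re}Y_i\operatorname{Re}Y_j$, $i\le j$, are orthogonal and bounded in $L^2$. Bessel's inequality bounds the Hilbert–Schmidt norm of $\mathcal Q$ by an absolute constant. Let $\Pi$ project onto its eigenvectors with eigenvalues of modulus at least $\Psi_*/8$. $\square$

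### 3. A Lie group of symmetries

**Lemma B3.** *There are an ergodic system $(\Omega,P)$, generated by an orbit $\mathcal LW$ of a Lie group $\mathcal L$ of automorphisms, and a finite vector $\mathbf W$ of elements of this orbit, with the following properties. The group $\mathcal L$ contains the action of $G$ in its centre. Write $\mathfrak l$ for its Lie algebra.*

*(i) The map $B\mapsto B\mathbf W$ is defined and injective on $\mathfrak l$, and $\|e^B\mathbf W-e^{B'}\mathbf W\|\asymp|B-B'|$ near zero.*

*(ii) There is $\eta_1>0$ such that every ergodic self-joining with $q=\int|\mathbf W(\omega')-\mathbf W(\omega)|^2<\eta_1^2$ is the graph of some $e^B$ with $|B|\asymp\sqrt q$.*

**Proof.** By Lemma B2, the copies within $\eta_0$ of a given copy form a compact set. Its $\epsilon$-separated subsets have size bounded independently of the system. Choose an ergodic extension containing such a subset of the greatest possible size. That subset is an $\epsilon$-net in every further ergodic extension.

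Repeat this for all rational $\epsilon$ and a countable dense set of the copies present at each stage. Then take the inverse limit. Let $\mathcal N$ be the set of copies reachable from $W$ by steps shorter than $\eta_0$. By induction on the number of steps, $\mathcal N$ does not grow in any ergodic extension.

Consider the factor generated by $\mathcal N$. Let $\mathcal C$ be its group of automorphisms that commute with $G$ and preserve $\mathcal N$, with the strong operator topology. Suppose that an ergodic self-joining puts the two versions of $W$ within distance less than $\eta_0$. Lifting it to the inverse limit shows that the two versions of $\mathcal N$ coincide. The joining is therefore the graph of an element of $\mathcal C$.

For $\eta<\eta_0$, the set $\{c\in\mathcal C:\|cW-W\|\le\eta\}$ is compact. Indeed, these maps and their inverses move each element of $\mathcal N$ within a compact set, reached by a bounded number of steps. So $\mathcal C$ is locally compact.

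Let $\Pi$ be the projection of Lemma B2 at $W$. Let $\mathcal U$ be the neighbourhood of the identity whose elements move $W$ by less than $\eta_0$, and move unit vectors in the range of $\Pi$ by less than $c_0/2$. Suppose that $c,\dots,c^n\in\mathcal U$. Pair the sum $c^nW-W=\sum_{j<n}c^j(cW-W)$ with $\Pi(cW-W)$ to obtain
$$\|c^nW-W\|\ge\tfrac12c_0\,n\,\|cW-W\|.\tag{B2}$$

We now use the Gleason–Yamabe theorem [19]. It provides an open subgroup $\mathcal C'$ and a compact normal subgroup of $\mathcal C'$, contained in $\mathcal U$, such that the quotient is a Lie group. By (B2) the compact subgroup fixes $W$, and hence fixes $\mathcal C'W$. Let $\Omega$ be the factor generated by $\mathcal C'W$, and let $\mathcal L$ be the Lie group that $\mathcal C'$ induces on it. Since $G$ is connected, its action lies in $\mathcal L$.

Inequality (B2) also holds in this factor, and shows that one-parameter orbits of $W$ are Lipschitz. So $W$, and every element of its orbit, is a $C^1$ vector. Any sufficiently long initial segment $\mathbf W$ of a dense sequence in $\mathcal LW$, starting with $W$, satisfies (i).

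Suppose that (ii) fails for all such segments. There are then ergodic self-joinings along which the two versions of each member of the sequence approach each other, but which are not graphs of elements near the identity of $\mathcal L$. They lift to graphs of elements $c_n\in\mathcal C$. A subsequence converges to some $c$ acting trivially on $\Omega$. Eventually $c_nc^{-1}$ lies in $\mathcal C'$, close to the identity, and it induces the same joining. This is a contradiction. $\square$

From now on, $H$ is the closed complex span of $\mathcal LW$. We regard elements of $\mathfrak l$ as operators on the smooth vectors of $H$. They commute with functions of $t$.

### 4. Enlarging the acting group

Let $\mathcal P_d$ be the space of real homogeneous polynomials of degree $d$ in $\cos(t/2)$ and $\sin(t/2)$. Derivatives of elements of $G$ fill $\mathcal P_2$.

A *block of degree $d$* in a subspace $\mathfrak m\subset\mathfrak l$ is an operator $b$ such that $p(t)b\in\mathfrak m$ for all $p\in\mathcal P_d$. Since $\cos(t/2)$ is bounded below on $I$, we have $b=is$ with $s$ self-adjoint. A nonzero block spans $d+1$ dimensions, so degrees are bounded.

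Put $\mathfrak m^0=\mathfrak l$. If $\mathfrak m^{i-1}$ has a nonzero block of degree at least $4$, choose one, $\mathrm is_i$, of maximal degree $d_i$. Let $E_i$ be the spectral set $\{s_i\ne0\}$. Let $\mathfrak m^i$ consist of the elements of $\mathfrak m^{i-1}$ that commute with this block and vanish on $E_i$. The dimensions decrease, so the process stops, say after $r\ge0$ steps.

The sets $E_i$ are disjoint. The vector group
$$A=G\oplus\mathcal P_{d_1}\oplus\dots\oplus\mathcal P_{d_r}$$
acts on $\Omega$ through $\mathcal L$. Its spectrum on $H$ consists of points $k=(t,s_1,\dots,s_r)$ with at most one $s_i$ nonzero. The element $x=(x_0,p_1,\dots,p_r)$ acts by the multiplier $\exp\mathrm i\big(x_0(t)+\sum s_ip_i(t)\big)$.

Define the linear forms
$$\xi_k(x)=x_0'(t)+\sum_is_ip_i'(t),\qquad\zeta_k(x)=p_i(t)\ \text{ on }E_i,\qquad\zeta_k=0\ \text{ off }\textstyle\bigcup E_i .$$
They span the tangent space at $k$ of the smooth surface or curve that carries the spectrum. Let $N_k\subset A$ be their common kernel.

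Let $\mathfrak z$ be the centralizer of $A$ in $\mathfrak l$. The representation of the corresponding group is a direct integral of representations $\pi_k$ over the spectrum. Let the ideal $\mathfrak z_k$ be the Lie algebra of $\ker\pi_k$. An element lying in almost every $\mathfrak z_k$ is zero.

Call a polynomial map $u:A\to\mathfrak z$ *admissible* if, for almost every $k$, the class $u(x)$ modulo $\mathfrak z_k$ depends only on $\xi_k(x)$ and $\zeta_k(x)$. Let $\nu$ be the dimension of the space of admissible linear maps.

**Lemma B4.** *Every admissible homogeneous quadratic map vanishes. Moreover, there is an abelian subalgebra $V\subset\mathfrak z$, whose blocks of degree $j$ form a space of dimension $v_j$, such that*
$$v:=v_1+v_2+v_3+v_4>2\nu .$$

**Proof.** Let $u$ be an admissible quadratic map with values in $\mathfrak m^{i-1}$, as is automatic for $i=1$. Write $s,d,p$ for $s_i,d_i,p_i$, and set the other $p_j$ to zero. Fibre by fibre,
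$$u=c_2(x_0'+sp')^2+c_1(x_0'+sp')p+c_0p^2,$$
with coefficients in $\mathfrak z/\mathfrak z_k$, and with $c_1=c_0=0$ off $E_i$. The part bilinear in $(x_0,p)$ is $(2c_2sp'+c_1p)x_0'$.

Complexify, and take $p=e^{\mathrm i\lambda t}$ and $x_0'=e^{\mathrm i\lambda't}$, where $\lambda\in\{-d/2,\dots,d/2\}$ and $\lambda'\in\{-1,0,1\}$. Each frequency $\mu\in\{-d/2,\dots,d/2\}$ arises from at least two values of $\lambda$. So $c_2se^{\mathrm i\mu t}$ and $c_1e^{\mathrm i\mu t}$ both lie in $\mathfrak m^{i-1}_{\mathbb C}$. The frequency $d/2+1$ supplies one more element, and we obtain
$$(\mathrm id\,c_2s+c_1)\,e^{\mathrm it/2}\,\mathcal P_{d+1}\subset\mathfrak m^{i-1}_{\mathbb C}.$$
The real and imaginary parts are blocks of degree $d+1$. By maximality of $d$, we get $c_2s=c_1=0$. Then $c_0$ is a block of degree $2d$, so it vanishes too.

Thus $u$ vanishes on $E_i$ and takes values in $\mathfrak m^i$. After $r$ steps, $u=c_2(x_0')^2$, where $c_2$ is a block of degree $4$ in $\mathfrak m^r$. Hence $u=0$.

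An admissible linear map has the form $h\xi_k+a\zeta_k$, where we take $a=0$ off $\bigcup E_i$. The pointwise bracket of two such maps is admissible and quadratic, so it is zero. This gives
$$[h_1,h_2]=[a_1,a_2]=[h_1,a_2]+[a_1,h_2]=0 .$$
Let $V$ be spanned by $\mathcal P_2\subset G$, by all the spaces $h\mathcal P_2$, and by the images of the maps with $h=0$. These identities show that $V$ is abelian.

Each $h$ is a block of degree $2$ in $V$. A map with $h=0$ is determined by the block $\sum_ia\mathbf 1_{E_i}\cos^{d_i-4}(t/2)$, of degree $4$. Hence $\nu\le v_2+v_4$.

Multiplication by $\cos(t/2)$ gives $v_3\ge v_4$ and $v_1\ge v_2\ge1$. If $v_1=v_2$, then multiplication by $\tan(t/2)$ preserves the blocks of degree $2$. It would have an eigenvalue there, contradicting absolute continuity. So $v_1>v_2$. $\square$

### 5. An upper bound for the number of patterns

Choose coordinates on $A$ with the function $t\in G$ as one basis vector. Let $\mathcal B=[-1,1]^{\dim A}$. Write $d_R(\omega,\omega')$ for the distance between $x\mapsto\mathbf W(T_x\omega)$ and $x\mapsto\mathbf W(T_x\omega')$ in $L^2(R\mathcal B)$, with normalized measure.

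**Lemma B5.** *Let $\epsilon,\alpha>0$, and let $\eta$ be sufficiently small. For arbitrarily large $R$, some set of probability greater than $1-\alpha$ is covered by $R^{\nu+\epsilon}$ balls of $d_R$-radius $\eta$.*

**Proof.** *Step 1: limit joinings.* Take a compact model of $\Omega$ on which $A$ acts continuously. Let $\mathcal Y$ be a countable family of waves $\mathbf 1_SY$. Here $Y$ runs over a dense subset of $\mathcal LW$ containing the components of $\mathbf W$. The set $S$ runs over dyadic boxes in $(t,s_i)$ bounded away from $s_i=0$, and over dyadic intervals in $t$ on which all $s_i$ vanish.

By the pointwise ergodic theorem and Egorov's theorem, there is a set $\Omega_0$ of probability greater than $1-\alpha/2$ with the following property. On $\Omega_0$, averages over dilates of each rational box converge uniformly, for each function in a chosen countable list. We include a dense set of continuous functions $f$, and the functions $|Y|^4$ and $|Y-f|^2$ for $Y\in\mathcal Y$ and for the components of $\mathbf W$.

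Take $R_n\to\infty$ and $\omega_n,\omega_n'\in\Omega_0$. A subsequence of the measures $dx\,\delta_{(T_{R_nx}\omega_n,\,T_{R_nx}\omega_n')}$ converges to $dx\,\mu_x$, where almost every $\mu_x$ is an $A$-invariant self-joining of $P$. Integrals of products of two listed waves converge as well. The same construction applies to any finite number of sequences.

Define a contraction $\Theta(x)$ of $H$ by
$$\langle\Theta(x)Y,Y'\rangle=\int Y(\omega')\overline{Y'(\omega)}\,d\mu_x .$$
It commutes with $A$, so it decomposes into operators $\Theta(x,k)$.

*Step 2: transport.* The function $x\mapsto\langle\Theta(x)\mathbf 1_SY,\mathbf 1_SY'\rangle$ is a weak limit of functions with Fourier support in $R_n(\overline S-\overline S)$. Its own Fourier support thus lies in the closed cone generated by the chords of $\overline S$.

Divide by the spectral mass of $S$ and shrink $S$ to $k$. For almost every $k$, martingale convergence gives a bounded limit with Fourier support in $N_k^\perp$. Such a function is constant along $N_k$. Hence
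$$\Theta(\cdot,k)\ \text{is invariant under }N_k .\tag{B3}$$

We will also use the smaller spaces
$$N^t=\{x:\ x_0'(t)=0,\ p_i(t)=p_i'(t)=0\text{ for all }i\}\subset N_k .$$
Hermite interpolation shows that $(N^t)^\perp\cap(N^{t'})^\perp=0$ for $t\ne t'$.

*Step 3: all $G$-ergodic components of $\mu_x$ have the same $\Theta$.* Let $Y,Y'\in\mathcal Y$, and let $\chi$ be a Schwartz function with compact Fourier support. Put
$$g_n(x)=\chi(x/R_n)\,Y(T_x\omega_n')\,\overline{Y'(T_x\omega_n)},$$
and normalize squared norms by $R_n^{\dim A}$. Let $\Phi$ be convolution along $G$ with a probability density whose Fourier support lies in a ball of radius $\kappa$. By lower semicontinuity and Jensen's inequality,
$$\liminf\|\Phi g_n\|^2\ge\int|\chi(x)|^2\;\mu_x\Big(\big|\mu_x\big[Y(\omega')\overline{Y'(\omega)}\mid\mathcal I_G\big]\big|^2\Big)\,dx,\tag{B4}$$
where $\mathcal I_G$ is the invariant $\sigma$-field of $G$.

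For fixed $M_1$, the frequencies of size at most $M_1/R_n$ contribute asymptotically at most $\int|\chi|^2|\langle\Theta Y,Y'\rangle|^2$ to $\|\Phi g_n\|^2$.

For the other frequencies, split $Y$ and $Y'$ over dyadic intervals in $t$ of length $\delta$. When $\kappa$ is small, only equal or adjacent intervals contribute. A difference $k-k'$ of spectral points lies within $O(|t-t'|^2)$ of $(N^t)^\perp$. So the remaining frequencies have directions within $O(\kappa+1/M_1)$ of $(N^t)^\perp$, for some $t$ in the interval concerned.

For small $\kappa$ and large $M_1$, these sets of directions have bounded overlap. By Lemma B1 and the choice of $\Omega_0$, each of the $O(1/\delta)$ terms has squared norm $O(\delta^2)$. Their total contribution is $O(\delta)$.

Let $\delta\to0$. The conditional expectation in (B4) then has the same $L^2$ norm as its mean, so it is constant, as claimed.

Put $q(x)=\int|\mathbf W(\omega')-\mathbf W(\omega)|^2d\mu_x$. If $q(x)<\eta_1^2$, then Step 3 and Lemma B3 show that $\mu_x$ is the graph of a single element $e^{u(x)}$, with $|u(x)|\asymp\sqrt{q(x)}$. When $q(x)$ is small, invariance under $A$ gives $u(x)\in\mathfrak z$.

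*Step 4: a pointwise bound.* Let $q(x,t)$ be the spectral density of $\mathbf W(\omega')-\mathbf W(\omega)$ under $\mu_x$. By (B3), it is invariant under $N^t$. There is a fixed integrable function $h$ such that
$$q(x,t)\le h(t)\,q(x).$$
When $q(x)\ge\eta_1^2$, this holds because $q(x,t)$ is bounded. Otherwise it follows from $e^u\mathbf W-\mathbf W=\int_0^1e^{yu}u\mathbf W\,dy$, by expanding $u$ in a basis of $\mathfrak l$.

Both properties are preserved by averaging translates in $x$. We may therefore assume that $q$ is smooth while deriving the next estimate.

Choose $C_1$ such that $\int_{h>C_1}h\le1/4$. By Step 2 and compactness, there is also $\epsilon_0>0$ with this property. For every unit vector $\theta\in A$, outside a set of $t$ on which $h$ has integral at most $1/4$, the space $N^t$ contains a unit vector $\mathbf n$ with $\langle\mathbf n,\theta\rangle\ge\epsilon_0$.

The $t$ outside both exceptional sets carry at least half of $q(x)$. Choose one with $q(x,t)\ge q(x)/(2|I|)$. Then
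$$q(x)\le C\,q(x+y\mathbf n)\quad\text{for all }y\in\mathbb R.\tag{B5}$$

Average $q$ over a short segment in the direction $\mathbf n$. Apply (B5) to the averaged function, with $\theta$ orthogonal to the directions already used, and repeat. After $\dim A$ steps, $q(x)$ is bounded by a constant times its average over a small parallelepiped whose volume is bounded below. Thus $q\le C\int_{\mathcal B}q$ on $\frac12\mathcal B$.

Taking $\theta=-x/|x|$ in (B5) moves $x$ closer to the origin by a fixed factor. For each $Q\ge1$ we conclude that
$$q\le C_Q\int_{\mathcal B}q\quad\text{almost everywhere on }Q\mathcal B.\tag{B6}$$

*Step 5: counting.* Suppose that $d_{R_n}(\omega_n,\omega_n')\le\eta$, with $\eta$ small in terms of $Q$. By (B6), $\mu_x$ is the graph of $e^{u(x)}$ throughout $Q\mathcal B$, and $|u|=O_Q(\eta)$.

For each $k$ there is a radius $r(k)>0$ within which $\pi_k(e^B)=\pi_k(e^{B'})$ implies $B-B'\in\mathfrak z_k$. By finite dimensionality, there is $r_0>0$ such that admissibility of polynomials of degree at most two can be tested on $\{r(k)\ge r_0\}$. Choose $\eta$ so small that $|u|\le r_0$.

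By (B3), $u$ modulo $\mathfrak z_k$ is then constant along $N_k$ for these $k$. The Hessian of any mollification of $u$ is admissible, and Lemma B4 makes it zero. Hence
$$u(x)=B+\Lambda x,$$
with $\Lambda$ admissible and $|B|+|\Lambda|\le C\eta$. The constant $C$ does not depend on $Q$.

Apply this to several sequences, all within $d_{R_n}$-distance $\eta$ of a reference sequence. The limiting $d_{QR_n}$-distance between two of them is at most $C(|B-B'|+Q|\Lambda-\Lambda'|)$. So at most $C'Q^\nu$ of them can be $\eta$-separated, with $C'$ independent of $Q$ and $\eta$.

It follows that for $R\ge R_0$, the part of $\Omega_0$ in any $d_R$-ball of radius $\eta$ centered in $\Omega_0$ is covered by $C'Q^\nu$ such balls for $d_{QR}$. Finitely many balls at scale $R_0$ cover all of $\Omega_0$ except a set of probability $\alpha/2$. Choose $Q$ with $C'\le Q^{\epsilon/2}$, and iterate. $\square$

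### 6. A lower bound for the number of patterns

**Lemma B6.** *For every $\epsilon>0$ there is $\alpha>0$ with the following property. For all small $\eta$ and large $R$, at least $R^{v/2-\epsilon}$ balls of $d_R$-radius $\eta$ are needed to cover a set of probability greater than $1-\alpha$.*

**Proof.** We encode independent digits in an element of $V$, and recover them from the resulting pattern.

Let $(\Sigma,\sigma)$ be the joint spectral measure space of $\mathbf W$ for $V$ and $G$. Its $t$-marginal has bounded density. We identify $V$ with a space of real functions $\phi$ on $\Sigma$, so that the corresponding automorphism $S_\phi$ multiplies by $e^{\mathrm i\phi}$. Put $D=\dim V$. We choose $\alpha$ small, then an integer $Q$ large, then $\eta$ small, and finally $R$ large.

*Step 1: removing zeros.* Put $V^0=V$. While $V^{i-1}\ne0$, choose a set $\Sigma_i$ of positive measure on which one of its elements never vanishes. Choose it to minimize the dimension of $U^i=V^{i-1}|_{\Sigma_i}$. Then every nonzero element of $U^i$ is nonzero almost everywhere on $\Sigma_i$. Let $V^i$ be the kernel of the restriction, and fix a linear lifting of $U^i$ into $V^{i-1}$.

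Put $U_j^i=\{\psi:\psi\mathcal P_j\subset U^i\}$ and $v^{(i)}=\sum_{j=1}^4\dim U_j^i$. Restricting blocks, and counting kernels, gives $\sum_iv^{(i)}\ge v$. Indices with $v^{(i)}=0$ will carry no digits.

We use an elementary fact. Consider a finite dimensional space of functions on a probability space, whose nonzero elements are nonzero almost everywhere, and let $0<\beta<1$. The elements bounded by $1$ off a set of probability $\beta$ form a compact spanning set. Choose from it a basis of maximal determinant, and call this a *$\beta$-basis*. By Cramer's rule, every element of the set has coordinates at most $1$ in modulus.

*Step 2: cells.* Fix $i$ and drop it from $U^i$. The only cell of level $0$ is $\Sigma_i$. A cell $\Delta$ of level $l$ lies over an interval of length $\delta_l=|I|Q^{-l}$, and we give it normalized measure.

Put $\beta=(2D+1)\alpha$, and take a $\beta$-basis of each of $U_1,\dots,U_4$ on $\Delta$. The *core* of $\Delta$ is the set where all these basis functions are bounded by $1$. It has relative measure $1-O(\alpha)$. Split $\Delta$ according to $Q$ equal subintervals and membership of the core. This gives at most $2Q$ cells of level $l+1$. Stop at level
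$$n=\lfloor\log R/(2\log2Q)\rfloor .$$

Choose a base point from normalized $\sigma|_{\Sigma_i}$. Let $t_0$ be its $t$-coordinate and $\Delta_l$ its cell of level $l$. Call $l<n$ *good* if the base point lies in the core of $\Delta_l$, and $\{|t-t_0|<\kappa\delta_l\}$ has relative measure at most $\alpha$ in $\Delta_l$.

For a suitable $\kappa=\kappa(\alpha)$ and $Q\ge1/\kappa$, the expected fraction of good levels is $1-O(\alpha)$. To see this, define the deficit of a cell as $\log Q$ minus the entropy of its subinterval. Bounded density gives the cell of level $n$ entropy at least $n\log Q-C$. Each core decision contributes at most $\log2$. So the average deficit is at most $1$ for large $n$.

On the other hand, if $4\kappa Q$ subintervals carry more than $\alpha$ of a cell, its deficit is at least $\alpha\log(1/4\kappa)-\log2$. Markov's inequality proves the assertion.

*Step 3: digits.* At a good level put $\lambda=\sin((t-t_0)/2)/\delta_l$. The spaces $\lambda^jU_j$, $1\le j\le4$, form a decreasing flag in $U$.

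Declare a $2\alpha$-basis of $U$ on $\Delta_l$ to be orthonormal. Choose an orthonormal basis $(e_a)$ of $\lambda U_1$ adapted to the flag. Let $j(a)\le4$ be the largest index with $e_a\in\lambda^{j(a)}U_{j(a)}$. Then $\sum_aj(a)=v^{(i)}$.

Each $e_a$ is bounded by $D$ off a set of relative measure $2D\alpha$. Since the level is good, $e_a/\lambda^{j(a)}$ is bounded by $C(\alpha)$ off a set of relative measure $\beta$. By the definition of the core, it is therefore bounded by another constant $C(\alpha)$ on the core.

Put $c=Q^{-\sum_iv^{(i)}}$, and define
$$\phi_y=\theta c\sum_ay_aQ^{j(a)}e_a,\qquad|y_a|\le1 .$$
For $l'>l$, the cell $\Delta_{l'}$ lies in the core of $\Delta_l$, and $|\lambda|\le Q^{l-l'}$ on it. For a small enough $\theta=\theta(\alpha)$, we obtain
$$|\phi_y|\le\tfrac c{20}\,Q^{1+l-l'}\quad\text{on }\Delta_{l'} .\tag{B7}$$

We claim that for fixed $y_0$ and uniformly distributed $y$,
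$$\Pr\big(\|e^{\mathrm i\phi_y}-e^{\mathrm i\phi_{y_0}}\|_{L^2(\Delta_l)}\le c\big)\le C(\alpha)\,Q^{-v^{(i)}} .\tag{B8}$$
On this event the two multipliers differ by at most $\tau=c\sqrt{2/\alpha}$, off a set of relative measure $\alpha/2$. Let $F\subset\Delta_l$ be the set where $\max_a\theta cQ^{j(a)}|e_a|>1/(2D)$.

If $F$ has relative measure at least $\alpha$, the multipliers must be $\tau$-close on half of $F$. At each point of $F$ this has probability $O(\tau)$, because $\phi_y$ modulo $2\pi$ has bounded density there. Markov's inequality gives (B8).

Otherwise we use $|\phi_y-\phi_{y_0}|\le1$ off $F$. The event then implies $|\phi_y-\phi_{y_0}|\le2\tau$ off a set of relative measure $2\alpha$. The property of the $2\alpha$-basis gives $|y_a-y_{0,a}|\le C(\alpha)Q^{-j(a)}$ for every $a$. This proves (B8) again.

By (B8), we can choose measurably a set of $\lceil Q^{v^{(i)}}/C(\alpha)\rceil$ functions $\phi_y$ whose multipliers are $c$-separated on $\Delta_l$. These are the *digits* at position $(i,l)$. At a level that is not good, the only digit is $0$.

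*Step 4: decoding.* Choose the base points independently. Given them, choose independent uniform digits, and let $\phi\in V$ be the sum of their lifts. Take an independent $\omega_0$ with law $P$, and put $\omega=S_\phi\omega_0$. Then $\omega$ also has law $P$ and is independent of the base points and digits.

Suppose that $N$ balls cover a set of probability greater than $1-\alpha$. Let $w\in L^2(R\mathcal B)$ be the pattern at the centre of the first ball containing $\omega$, or $0$ if there is none.

Order the positions by increasing $i$, and then by decreasing $l$. At position $(i,l)$ write $\Delta=\Delta_l$, and let $\phi^-$ be the sum of the earlier digits. By (B7) and Step 1, the later digits sum to at most $c/10$ on $\Delta$.

A decoder who knows $\omega_0$, the base points and the earlier digits gives a candidate $\phi'$ the score $\operatorname{Re}\langle w,y_\Delta\rangle$. Here
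$$y_\Delta(x)=\big(e^{\mathrm i(\phi^-+\phi')}\mathbf 1_\Delta\mathbf W\big)(T_x\omega_0)=\big(e^{\mathrm i\psi}\mathbf 1_\Delta\mathbf W\big)(T_x\omega),\qquad\psi=\phi^-+\phi'-\phi .$$
We used that $V$ commutes with $A$. The ideal score is $\int_\Delta\cos\psi\,d\sigma$. It is at least $\sigma(\Delta)(1-c^2/200)$ for the true digit, and at most $\sigma(\Delta)(1-0.4c^2)$ for any other. So the highest score identifies the digit, provided all scores are within $c^2\sigma(\Delta)/8$ of their ideal values.

Fix the position and the index of the candidate. For each cell $\Delta$ of level $l$, draw the base points and digits afresh, conditioned on the $i$th base point lying in $\Delta$. Keep them independent of $\omega$. The expected error of the score divided by $\sigma(\Delta)$ equals $\sigma(\Sigma_i)^{-1}$ times the expected sum of the errors over these cells.

Let $W_\omega$ denote the pattern of $\omega$. On the covered set $\|w-W_\omega\|\le\eta$, so
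$$\sum_\Delta|\langle w-W_\omega,y_\Delta\rangle|\le\eta\Big(\sum_{\Delta,\Delta'}|\langle y_\Delta,y_{\Delta'}\rangle|\Big)^{1/2}.$$
Conditionally on the digits and base points, these inner products have means $\sigma(\Delta)\mathbf 1_{\Delta=\Delta'}$. By (B1) and Jensen's inequality, their variances sum to $O(1/R)$. There are at most $R^{1/2}$ cells, so the right side has expectation $O(\eta)$.

In the same way, the deviations of $\langle W_\omega,y_\Delta\rangle$ from their means have expected sum $O(R^{-1/4})$. The probability of a wrong decision is therefore at most
$$\alpha+C(Q,\alpha)(\eta+R^{-1/4})\le2\alpha .$$

Apply Fano's inequality at each position, and add the results by the chain rule for mutual information, conditioned on $\omega_0$ and the base points. Since $w$ takes at most $N+1$ values,
$$\log(N+1)\ge n\big[(1-O(\alpha))\,v\log Q-C(\alpha)\big].$$
The constant in $O(\alpha)$ depends only on $D$. Taking $\alpha$ small and then $Q$ large gives $N\ge R^{v/2-\epsilon}$. $\square$

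By Lemma B4, $\nu<v/2$. Lemmas B5 and B6 thus contradict each other for small $\epsilon$. No non-Gaussian wave exists, and Theorem 2 is proved. $\square$
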